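\documentclass[10pt,aps,pre]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\pf}{\noindent{\em Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{The marriage problem: a speed limit for the bar of appointments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the bar of appointments of Lage-Castellanos and Mulet, a man and a woman meet at random and may leave their partners, who then marry each other. The smarter strategy proposed with the model lowers the energy by $6\%$. We determine how much more can be gained by $N$ couples with independent uniform preferences. Let $t$ be the number of appointments per person, between a large constant and $N/\ln^2N$, and let $\Phi(t)=t^{-1/2}\exp\sqrt{\frac12\ln2\,\ln t}$. From a random start, no strategy that cannot foresee the meetings brings the root mean square over time of the energy per couple below order $(\ln t)^{1/4}\Phi(t)$, even if it knows all the preference lists. A memoryless local rule comes within a factor of order $(\ln t)^{1/4}$ of this limit. For $t\le\sqrt{N/\ln N}$ it can be chosen so that nobody accepts a worse partner. For stationary solutions of the mean field equation, with a small fraction $\eta$ of the appointments forced to succeed, the least energy has exact order $(\ln\frac1\eta)^{1/2}\Phi(\frac1\eta)$. If the agents see only their own lists, this mean field minimum rises to $\eta^{1/2-(\ln2+o(1))/(2\ln\ln(1/\eta))}$.
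\end{abstract}

\maketitle

\section{Introduction}

In the marriage problem \cite{GS}, $N$ men and $N$ women have to be paired, and each of them pays an energy between $0$ and $1$ that measures his or her dissatisfaction with the partner. With random preferences, an agency that knows all the lists can reach a total energy close to $1.617\sqrt N$, and the best stable matching has energy close to $2\sqrt N$ \cite{Ome,Pit}.

Lage-Castellanos and Mulet \cite{LM} contrasted the agency with a bar of appointments. A man and a woman meet at random. If both agree they marry, and the two partners whom they abandon marry each other. When everybody accepts every improvement, the energy of each sex settles near $0.167N$. A smarter strategy, in which the agents also consider how much they are liked, lowers this figure by $6\%$. The distance between $N$ and $\sqrt N$ was read in \cite{LM} as a sign that a society with little information optimizes poorly. How much of this distance is due to the strategies, and how much to the bar itself?

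The move made in the bar goes back to Knuth \cite{Knu}. Work on it, and on the variant in which the abandoned partners stay single, has mainly asked whether and when a stable matching is reached \cite{Tam,RV,Ack}. The energy reached with partial information has been studied in other models \cite{Lau,Fen}. Closest in spirit is the two-sided secretary problem \cite{ESS}, where marriage is final and $t$ interviews give a relative rank of order $t^{-1/2}$ in equilibrium. This is also the natural scale in the bar, since about one meeting in $t$ gives both persons an energy below $t^{-1/2}$. We know of no published rule for the bar that improves on the $6\%$, and of no lower bound for all strategies beyond this elementary scale.

We show that the right scale is larger than $t^{-1/2}$ by more than any power of $\ln t$. It is
\begin{equation}
\Phi(t)=t^{-1/2}\exp\sqrt{\tfrac12\ln2\,\ln t}.
\end{equation}
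We take independent uniform preferences, a random start and large $t\le N/\ln^2N$, and we measure the energy per couple by its root mean square over time. First, every strategy that cannot foresee the meetings has energy at least of order $(\ln t)^{1/4}\Phi(t)$. Second, an explicit rule, which uses the same information as the smarter strategy of \cite{LM}, has energy at most of order $(\ln t)^{1/2}\Phi(t)$. It gives a total energy $N^{1/2+o(1)}$ in fewer than $N^2$ appointments. Finally, for stationary states of the mean field equation under a weak perturbation, we close the logarithmic gap and determine the price of keeping the lists hidden.

Section \ref{model} defines the model and its strategies. Section \ref{lower} proves the lower bound, and section \ref{ladder} presents the rule. Section \ref{mf} treats the mean field equation. The conclusions follow, and three longer calculations are left to the appendices.

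\section{The bar and its strategies}
\label{model}

If man $u$ marries woman $v$, their energies are $x_{uv}$ and $y_{uv}$. These numbers are independent, uniform on $[0,1]$, and drawn once and for all. This is the usual continuous version of the rank divided by $N$ \cite{Dzi}. We describe a couple by its energies $c=(x,y)$. A matching $\Pi$ has energy per couple
\[
\eps(\Pi)=\frac1N\sum_{(u,v)\in\Pi}(x_{uv}+y_{uv}).
\]

The initial matching $\Pi_0$ is uniformly random unless we say otherwise. At each appointment, a man and a woman are drawn uniformly from the $N(N-1)$ pairs who are not married to each other. We write $c_1$ for his present couple, $c_2$ for hers, $c$ for the couple that they would form, and $c'$ for the couple that the abandoned partners would form. If the appointment succeeds, $c_1$ and $c_2$ are replaced by $c$ and $c'$.

We also allow an external perturbation: independently, with probability $\eta\le1/2$, an appointment is forced to succeed. The model of \cite{LM} has $\eta=0$. The other appointments are decided by a {\em strategy}, which may use all the lists, the whole past, the present pair and random coins, but not the future draws.

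In a {\em local rule}, each of the two persons accepts or refuses knowing only $c$ and his or her own present couple, and success requires that both accept. Both strategies of \cite{LM} are local rules. We call a local rule {\em selfish} if nobody ever accepts a partner worse than the present one.

With $\eta=0$ and unlimited time, a local rule can match the agency. Let each member of a couple $(x,y)$ accept anybody with probability $e^{-\beta(2-x-y)}$, as in a trap model \cite{Bou}. This chain is irreducible and reversible with respect to $e^{-\beta N\eps(\Pi)}$, which concentrates on the global optimum as $\beta\to\infty$. The question is therefore what can be done in a limited time, or against a perturbation.

Let $\Pi_n$ be the matching after $n$ appointments. For an integer $t\ge1$ we define
\begin{equation}
\eps_t^2=\frac1{Nt}\sum_{n=0}^{Nt-1}\langle\eps(\Pi_n)^2\rangle,\qquad \tau=\min(t,1/\eta),
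\end{equation}
where $\langle\cdot\rangle$ averages over the start and the dynamics with the lists fixed. For a local rule with $\eta>0$, the limit of $\eps_t$ as $t\to\infty$ is the root mean square energy in the unique stationary state.

Throughout, $C$ denotes absolute constants that may change from line to line, and $\tau_0$ is a sufficiently large absolute constant. We put
\[
\kappa=\sqrt{2\log_2\tau},\qquad K=\lceil\kappa\rceil,\qquad \theta_k=2^{-k^2/4},
\]
so that $\Phi(\tau)^2=2^\kappa/\tau$ and $\theta_K\le\tau^{-1/2}$. The {\em level} of a couple is the real number $k\ge0$ for which $z=\max(x,y)$ equals $\theta_k$. A uniformly random couple has level above $s$ with probability $2^{-s^2/2}$.

The following lemma allows us to compute as if $c$ and $c'$ were drawn afresh. For a function $f(c_1,c_2,c,c')$, let $S_f(\Pi)$ be its sum over the $N(N-1)$ possible appointments. Let $\bar S_f(\Pi)$ be the same sum with $f$ averaged over independent uniform $c$ and $c'$.

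\begin{lemma}\label{conc}
Fix at most $N^2$ functions $f$, each with values in an interval $[0,B_f]$. With probability tending to one, for all these functions and all matchings,
\[
|S_f-\bar S_f|\le C\sqrt{B_f\bar S_fN\ln N}+CB_fN\ln N .
\]
In particular, $\frac12\bar S_f-CB_fN\ln N\le S_f\le2\bar S_f+CB_fN\ln N$.
\end{lemma}

\pf Fix $\Pi$ and condition on the energies of its couples. Group the two appointments that involve the same two couples. Then $S_f$ is a sum of independent terms in $[0,2B_f]$, with mean $\bar S_f$ and variance at most $2B_f\bar S_f$. By Bernstein's inequality \cite{BLM}, the deviation exceeds $\sqrt{4B_f\bar S_f\lambda}+2B_f\lambda$ with probability at most $2e^{-\lambda}$. Take $\lambda=2N\ln N$ and sum over the functions and the $N!$ matchings. \done

The functions used below form a bounded number of families, each indexed by an integer at most $N$, so one application of the lemma covers them all. A statement holds for {\em typical lists} if it holds with probability tending to one as $N\to\infty$, simultaneously for all the strategies and parameters that it mentions.

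\section{A limit for every strategy}
\label{lower}

A successful appointment consumes two couples and normally produces only one good couple. People who wait for a rare encounter must wait in fairly good couples, or they keep the energy high. Each of these couples was made from two others, and so on. Many small steps are expensive because the work doubles at each step, while large steps are expensive because of the wait. The best compromise gives the following bound.

\begin{theorem}\label{thm:lower}
For typical lists, whenever $\tau_0\le\tau\le N/\ln^2N$, every strategy started from a uniformly random matching satisfies
\[
\eps_t\ge C^{-1}(\ln\tau)^{1/4}\,\Phi(\tau).
\]
\end{theorem}

To prove it we give a couple of level $k$ a {\em worth} $m(k)=2^k\mu(k)$. When two couples of levels $k_1,k_2$ meet, the largest expected gain of worth is
\[
\Gamma(k_1,k_2)=\EE\,[m(k)+m(k')-m(k_1)-m(k_2)]_+ ,
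\]
where $k$ and $k'$ are the levels of two independent uniform couples. The next lemma is proved in appendix A.

\begin{lemma}\label{worth}
Let $\ln\mu$ be Lipschitz with $-\frac16\le(\ln\mu)'\le2$. Define $s$ by $m(s)=m(k_1)+m(k_2)$, put $z_i=\theta_{k_i}$, and let $\delta$ be the essential supremum of $(\ln\mu)'$ on $[\min(k_1,k_2),s]$. Then
\[
\Gamma(k_1,k_2)\le Cz_1z_2\,\frac{\mu(s)}{s+1}\times
\begin{cases}2^{-s/2}&\text{if }\min(k_1,k_2)\le s-3,\\ e^{s\delta}&\text{otherwise.}\end{cases}
\]
\end{lemma}

\noindent{\em Proof of Theorem \ref{thm:lower}.} Take $\mu(k)=k+1$. In the second case of the lemma $s\delta\le3$, so in both cases
\begin{equation}\label{gamma}
\Gamma(k_1,k_2)\le Cz_1z_2 .
\end{equation}
Since $\EE\,m(k)<\infty$, for typical lists the mean worth of all $N^2$ possible couples is at most $C$.

Cap the worth at $B=m(K)$, and let $W(\Pi)$ be the mean capped worth of the couples of $\Pi$. Then $\langle W(\Pi_0)\rangle\le C$. Let $f\in[0,2B]$ be the positive part of the change of $NW$ that a success would cause. Applying (\ref{gamma}) to the levels $\min(k_i,K)$ gives
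\[
\bar S_f(\Pi)\le CN^2(\eps(\Pi)+\theta_K)^2 .
\]
Whatever the strategy decides, an unforced appointment increases $NW$ by at most $f$. A forced appointment changes it on average by at most $C-2W$. Lemma \ref{conc}, with $\eta\le1/\tau$ and $\tau\le N/\ln^2N$, therefore yields
\begin{equation}\label{drift}
N\langle W(\Pi_{n+1})-W(\Pi_n)\rangle\le C\langle\eps(\Pi_n)^2\rangle+\frac C\tau\Big(1+\frac B{\ln N}\Big)-2\eta\langle W(\Pi_n)\rangle .
\end{equation}
Let $\overline W$ be the average of $\langle W(\Pi_n)\rangle$ over $n<Nt$. Summing (\ref{drift}) shows that both $\max_{n\le Nt}\langle W(\Pi_n)\rangle$ and $2\eta t\overline W$ are at most
\[
C+Ct\eps_t^2+C\,\frac t\tau\Big(1+\frac B{\ln N}\Big).
\]
Since $\max(1,2\eta t)\ge t/\tau\ge1$, we obtain
\begin{equation}\label{Wup}
\overline W\le C\tau\eps_t^2+C+CB/\ln N .
\end{equation}

On the other hand, a low energy requires a high worth. If $\eps(\Pi)^2\le2B/\tau$, then at least half of the couples have $z\le2\eps(\Pi)$. For large $\tau$ their levels satisfy
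\[
k^2\ge\kappa^2-2\log_2(8B)\ge(\kappa-2)^2 ,
\]
so $W(\Pi)\ge m(\kappa-2)/2\ge B/20$. By Markov's inequality, either $\eps_t^2>B/\tau$ or $\overline W\ge B/40$. In the second case (\ref{Wup}) gives $\eps_t^2\ge B/(C\tau)$ for large $\tau$ and $N$. The theorem follows because $B\ge\kappa2^\kappa$. \done

Thus even an agency that sits in the bar, knows every list and dictates every decision cannot hold the energy, at all times of this range, within a power of $\ln t$ of the scale $t^{-1/2}$.

\section{The ladder}
\label{ladder}

The proof above suggests what the agents should do. Call the integer part of the level of a couple its {\em rung}. The {\em ladder} is the following local rule:

\begin{quote}
Accept the proposed couple if and only if its rung is exactly one higher than the rung of your present couple.
\end{quote}

The rule does not depend on $N$, $t$ or $\eta$. Two couples of rung $k$ give one couple of rung $k+1$, and the abandoned partners start again. A similar balance, between pairwise merging and steps of growing size, produces the square root in the exponent of Kuperberg's sieve \cite{Kup}.

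\begin{theorem}\label{thm:ladder}
For typical lists, whenever $\tau_0\le\tau\le N/\ln^2N$, the ladder started from any matching satisfies
\[
\eps_t\le C(\ln\tau)^{1/2}\,\Phi(\tau).
\]
\end{theorem}

\pf An unforced success has {\em type} $k$ if it consumes two couples of rung $k$. Let $J_k$ be the expected fraction of the first $Nt$ appointments that are successes of type $k$. Each of these creates a couple of rung $k+1$. That couple is later consumed by a success of type $k+1$, or is broken by a forced success, or is one of the $N$ final couples. Hence
\[
J_k\le2J_{k+1}+2\eta+1/t\le2J_{k+1}+3/\tau .
\]
By Lemma \ref{conc}, in any matching the fraction of appointments that propose a couple of rung at least $K$ is at most $2\theta_K^2+C\ln N/N$. Therefore
\begin{equation}\label{flux}
\sum_{k\ge K-1}J_k\le \frac C\tau,\qquad\text{and}\qquad J_k\le \frac{C\,2^{K-k}}\tau\quad(k<K).
\end{equation}

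Let $n_k$ be the number of couples of rung $k$. Since $\theta_{k+1}^2=2^{-k-1/2}\theta_k^2$, a uniform couple has rung $k+1$ with probability $\pi_k\ge2^{-k}\theta_k^2/C$. By Lemma \ref{conc}, at least $\frac12n_k(n_k-1)\pi_k-CN\ln N$ appointments would give a success of type $k$. With a bar for the average over time and over the dynamics, (\ref{flux}) gives
\begin{equation}\label{rung}
\overline{(n_k\theta_k/N)^2}\le C\,2^k\Big(J_k+\frac{\ln N}N\Big)\le\frac{C\,2^K}\tau\qquad(k<K).
\end{equation}
Finally, $\eps\le2\theta_K+2\sum_{k<K}n_k\theta_k/N$. The triangle inequality in $L^2$ gives $\eps_t\le CK2^{K/2}\tau^{-1/2}$. \done

For $\eta=0$ and $t=\lfloor N/\ln^2N\rfloor$, the total energy $N\eps_t$ is at most $\sqrt N\,e^{C\sqrt{\ln N}}$. The information used by the smarter strategy of \cite{LM} is therefore enough to recover the exponent of the agency.

Like that strategy, the ladder sometimes asks a person to accept a worse partner. This can be avoided. Say that an energy lies in {\em band} $k$ if it belongs to $(\theta_{k+1},\theta_k]$, so that the rung of a couple is the smaller of its two bands. Call a person {\em mobile} if his or her band equals the rung of the couple. In the {\em selfish ladder}, a mobile person in band $k$ accepts if and only if both proposed energies lie in band $k+1$, and the others refuse. Every unforced success is then also a legal move of the original bar, in which both persons must improve.

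\begin{theorem}\label{thm:selfish}
For typical lists, whenever $\eta=0$ and $\tau_0\le t\le\sqrt{N/\ln N}$, the selfish ladder started from a uniformly random matching satisfies $\eps_t\le C(\ln t)^{1/2}\Phi(t)$.
\end{theorem}

The new difficulty is that a rung could fill with mobile men and no mobile women. Appendix B shows that this imbalance stays small. Some condition on the start is unavoidable, since no selfish rule leaves a stable matching when $\eta=0$.

\section{Stationary states and hidden lists}
\label{mf}

We now pass to the mean field description of \cite{LM}, with $\eta>0$ and $\tau=1/\eta$. Let $P(c_1,c_2,c,c')\in[0,1]$ be an arbitrary measurable probability of success. A {\em stationary state} is a probability density $\rho$ on $[0,1]^2$ such that, for every bounded measurable $\varphi$,
\begin{equation}\label{master}
\int P\,[\varphi(c)+\varphi(c')-\varphi(c_1)-\varphi(c_2)]\,\rho(c_1)\rho(c_2)\,dc_1dc_2\,dc\,dc'=2\eta\int\varphi\,(\rho-1)\,dc .
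\end{equation}
We have omitted a factor $1-\eta$ on the left, which amounts to renaming $\eta/(1-\eta)$ as $\eta$. The energy of the state is $\eps=\int(x+y)\rho$.

Suppose that $P$ treats the sexes symmetrically and depends only on the cells of a finite partition of $[0,1]$ in which the energies lie. Then a symmetric stationary state exists. Indeed, couples are lost at rate at most $2+2\eta$. Adding to $\rho$ a quarter of its net rate of change therefore maps the simplex of symmetric, cellwise constant densities continuously into itself, and Brouwer's theorem applies.

In a stationary state the distribution of the energy among the levels is fixed. We can adapt the worth to it, and this removes the gap between Theorems \ref{thm:lower} and \ref{thm:ladder}.

\begin{theorem}\label{thm:mf}
Let $\tau=1/\eta\ge\tau_0$. For every $P$, every stationary state has $\eps\ge C^{-1}(\ln\tau)^{1/2}\Phi(\tau)$. There is a selfish local rule with a stationary state for which $\eps\le C(\ln\tau)^{1/2}\Phi(\tau)$.
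\end{theorem}

\pf For the upper bound, take the selfish ladder and let the couples of rung at least $K$ refuse everybody. Consider a symmetric stationary state, with mass $d_k$ on rung $k$ and rate $J_k$ of successes of type $k$. At least half of each rung has a mobile man, and at least half has a mobile woman. Thus $J_k\ge d_k^2\,2^{-k}\theta_k^2/C$ for $k<K$. Equation (\ref{master}) for the indicator of rung $k+1$ gives $J_k\le2J_{k+1}+2\eta$, and $J_K=0$. Hence $(d_k\theta_k)^2\le C2^K\eta$, and we sum over $k<K$ as before.

For the lower bound, let $\sigma_j(r)=\eps^{-1}\int_{|k-r|\le j}z\rho$, where $k$ is the level of the couple of integration. Then $\sigma_j\le1$ and $\int\sigma_j(r)\,dr\le2j$. Put
\[
g(r)=\frac{\ln[1+(r+1)\sigma_6(r)]}{r+1}\,{\bf 1}_{r\ge20},\qquad
\mu(k)=(k+1)^2\exp\Big(-\int_0^kg\Big).
\]
Since $0\le g\le\min(\frac16,\sigma_6)$, Lemma \ref{worth} applies, and $e^{-12}\le\mu(k)/(k+1)^2\le1$.

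In the first case of the lemma, and also when $s\le23$, we get $\Gamma\le Cz_1z_2$. In the remaining case, $k_2$ and every $r\in[\min(k_1,k_2),s]$ lie within distance $3$ of $k_1$. Hence $\sigma_6(r)\ge\sigma_3(k_1)$ and
\[
s\delta\le4-\ln[1+(s-2)\sigma_3(k_1)] .
\]
In all cases, therefore,
\[
\Gamma(k_1,k_2)\le Cz_1z_2\Big(1+\frac{{\bf 1}_{|k_1-k_2|\le3}}{\sigma_3(k_1)}\Big).
\]
Integrating first over $c_2$ and then over $c_1$ gives $\int\Gamma\rho\rho\le C\eps^2$.

Equation (\ref{master}) for indicators shows that $\rho\le1+1/\eta$, so the equation extends to the integrable function $\varphi=m$. It gives $\int m\rho\le C+C\tau\eps^2$. If $\eps^2>\kappa^22^\kappa/\tau$ we are done. Otherwise half of the mass has $z\le2\eps$, and hence level at least $\kappa-2$. Then $\int m\rho\ge\kappa^22^\kappa/C$, and so $\eps^2\ge\kappa^22^\kappa/(C\tau)$. \done

In the first model of \cite{LM}, each list is known only to its owner. We say that a rule has {\em hidden lists} if
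\[
P=p(x_1,x)\,\tilde p(y_2,y),
\]
where $x_1$ and $y_2$ are the present energies of the two persons who meet, $c=(x,y)$, and $p,\tilde p$ take values in $[0,1]$. Define
\[
F(x)=\int p(x_1,x)\rho(c_1)\,dc_1,\qquad q(x_1)=\int_0^1p(x_1,x)\,dx,\qquad a=\int_0^1F,
\]
and define $\tilde F$, $\tilde q$ and $b$ in the same way for the women. Equation (\ref{master}) becomes
\begin{equation}\label{hidden}
F(x)\tilde F(y)+ab+2\eta=[\,b\,q(x)+a\,\tilde q(y)+2\eta\,]\,\rho(x,y).
\end{equation}
When $\eta=0$ and every improvement is accepted, this is the stationary master equation of \cite{LM}.

\begin{theorem}\label{thm:hidden}
As $\eta\to0$, the infimum of $\eps$ over all rules with hidden lists and all their stationary states is
\[
\sqrt\eta\,\exp\Big[\Big(\frac{\ln2}2+o(1)\Big)\frac{\ln(1/\eta)}{\ln\ln(1/\eta)}\Big].
\]
The same formula holds if only deterministic selfish rules are allowed.
\end{theorem}

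\pf Write $S=\frac12\ln(1/\eta)$, so that the exponent is $(1+o(1))S/\log_2S$. The lower bound is proved in appendix C.

For the upper bound, take $n=\lfloor\log_2(S/\ln^2S)\rfloor$ and $r=e^{-S/(n+1)}$. A person with energy in $(r^{k+1},r^k]$, where $0\le k<n$, accepts exactly the partners of energy at most $r^{k+1}$. A person with energy at most $r^n$ accepts nobody. Consider a symmetric stationary state. Since $q(x)\ge rx$ for $x>r^n$, we have $\eps\le2a/r+2r^n$. Also $a>0$, because (\ref{hidden}) makes $\rho$ positive.

Let $\nu_k=a^{-1}\int_0^{r^k}F$ for $1\le k\le n$, and let $\nu_{n+1}=0$. Note that $\nu_1=1$. Integrating (\ref{hidden}) over $[0,r^k]^2$ gives
\[
\nu_k^2\le2\nu_{k+1}+2\eta/a^2 .
\]
There is thus a first $k\le n$ with $\nu_k^2\le4\eta/a^2$. For $j<k$ we have $\nu_{j+1}\ge\nu_j^2/4$, so $\nu_k\ge4\cdot2^{-2^k}$. It follows that $2a\le2^{2^n}\sqrt\eta$, and
\[
\eps\le(2^{2^n}+2)\sqrt\eta\,e^{S/(n+1)}=\sqrt\eta\,e^{(1+o(1))S/\log_2S}.
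\]
\done

The reason for the loss is visible in (\ref{hidden}). With hidden lists, the two energies of a newly chosen couple are independent, so the agents cannot select partners who are as satisfied as they are. The fraction that reaches the next step is then squared, whereas on the ladder it is only halved.

\section{Conclusions}

The $6\%$ gained by the smarter strategy is far from the limit of the bar. With the same information and uniform preferences, the ladder makes the root mean square energy per couple decay as $t^{-1/2+o(1)}$ up to $t=N/\ln^2N$. In that range, complete knowledge of the lists can save at most a further factor of order $(\ln t)^{1/4}$. Among the stationary states of the perturbed mean field equation it can save only a constant factor, while hiding the lists has a much larger cost.

We have not closed the factor $(\ln t)^{1/4}$ at finite $N$. Theorem \ref{thm:hidden} concerns stationary solutions, and it does not cover oscillating solutions or agents who share a clock. Our selfish rules never ask for a worse partner, but we do not claim that following them is a best response.

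\section*{Appendix A}

We prove Lemma \ref{worth}. The hypothesis gives $\frac12\le(\ln m)'\le3$. For every $r\ge0$,
\[
T(r):=\EE[m(k)-m(r)]_+=\int_r^\infty m'(w)2^{-w^2/2}dw
\le3m(r)2^{-r^2/2}\int_0^\infty e^{3w}2^{-rw-w^2/2}dw\le\frac{Cm(r)2^{-r^2/2}}{r+1}.
\]
We first show that the second new couple changes only the constant:
\begin{equation}\label{two}
\Gamma\le \frac{Cm(s)2^{-s^2/2}}{s+1}.
\end{equation}
For $s\le2$ this follows from $\EE\,m(k)\le Cm(0)$, so let $s>2$. The event that both $k$ and $k'$ exceed $s-2$ contributes at most
\[
2\,\EE[m(k);k>s-2]\;2^{-(s-2)^2/2}\le Cm(s)2^{-(s-2)^2},
\]
which is within the bound (\ref{two}).

Otherwise we may assume $k'\le s-2$, at the cost of a factor $2$. Put $w=m(k')/m(s)$, so that $w\le e^{-(s-k')/2}<\frac12$. Then
\[
m(s)-m(k')\ge m(s)e^{-2w}\ge m(s-4w),\qquad sw\le k'+(s-k')e^{-(s-k')/2}\le k'+1 .
\]
Given $k'$, the contribution is at most
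\[
T(s-4w)\le \frac{Cm(s)2^{-s^2/2}}{s+1}\,2^{4k'} .
\]
Since $\EE\,2^{4k'}<\infty$, this proves (\ref{two}).

Now let $\alpha_i=s-k_i\in[0,s]$ and $Q=\sum_{i=1,2}\alpha_i(2s-\alpha_i)$. We have
\[
m(s)2^{-s^2/2}=z_1z_2\,\mu(s)\,2^{s-Q/4}.
\]
If some $\alpha_i\ge3$, then $Q\ge6s-9$, which gives the first case. Otherwise put $\lambda=\ln2+\delta$. Then
\[
1=\frac{m(k_1)+m(k_2)}{m(s)}\ge e^{-\lambda\alpha_1}+e^{-\lambda\alpha_2}\ge2e^{-\lambda(\alpha_1+\alpha_2)/2}.
\]
Hence $\alpha_1+\alpha_2\ge2\ln2/\lambda\ge2(1-\delta/\ln2)$, and $Q\ge4s(1-\delta/\ln2)-18$. Thus $2^{s-Q/4}\le Ce^{s\delta}$, which is the second case. \done

\section*{Appendix B}

We prove Theorem \ref{thm:selfish}. The bounds (\ref{flux}) hold with the same proof. In particular, the expected number of successes among the first $Nt$ appointments is at most $CN2^K$.

Fix $k<K$. Among the couples of rung $k$, let $n^0$ have both members mobile, $n^+$ only the man, and $n^-$ only the woman. With $D=n^+-n^-$,
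\[
n_k^2\le4(n^0+n^+)(n^0+n^-)+D^2 .
\]
There are $(n^0+n^+)(n^0+n^-)-n^0$ appointments between mobile persons of this rung. A uniform couple has both energies in band $k+1$ with probability $\pi'_k\ge2^{-k}\theta_k^2/C$. The argument for (\ref{rung}) therefore controls the first term. It remains to show that $\langle D_n^2\rangle\le CN^22^K/t$ for $n\le Nt$, where $D_n$ is the value of $D$ in $\Pi_n$.

Write $D$ as a sum over the couples of a function $\chi\in\{-1,0,1\}$, which changes sign when $x$ and $y$ are exchanged. A success changes $D$ by $\chi(c')-\chi(c_1)-\chi(c_2)$, since $\chi(c)=0$. Average this change over uniform $c,c'$ and sum over all appointments. The term $\chi(c')$ drops out, and we are left with
\[
-\pi'_k\,[\,n^+(n^0+n^-)-n^-(n^0+n^+)\,]=-\pi'_kn^0D .
\]

Let $A_n$ be the probability of a success in the state $\Pi_n$. Apply Lemma \ref{conc} to the indicator of success and to the positive and negative parts of the change. We obtain
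\[
D_{n+1}=(1-\gamma_n)D_n+r_n+\xi_n,\qquad 0\le\gamma_n\le1,\qquad |r_n|\le C\sqrt{\frac{A_n\ln N}N}+\frac{C\ln N}N .
\]
Here $\gamma_n$ and $r_n$ are determined by $\Pi_n$, while $\xi_n$ has conditional mean zero and conditional variance at most $9A_n$. In $L^2$ norm, $\|D_{n+1}\|^2\le(\|D_n\|+\|r_n\|)^2+\|\xi_n\|^2$. By induction,
\[
\|D_n\|\le\Big(\|D_0\|^2+\sum_{j<n}\|\xi_j\|^2\Big)^{1/2}+\sum_{j<n}\|r_j\| .
\]

By Bernstein's inequality, for typical lists the sum of $\chi$ over all $N^2$ pairs is at most $N^{3/2}$ in absolute value, for every $k\le N$. Thus $|\langle D_0\rangle|\le\sqrt N$. The variance of a sum along a uniform permutation is at most the sum of the squared entries divided by $N-1$ \cite{Hoe}. Hence $\|D_0\|^2\le3N$.

Since $\sum_{j<Nt}\langle A_j\rangle\le CN2^K$, the Cauchy--Schwarz inequality gives
\[
\sum_{j<Nt}\|r_j\|\le C\sqrt{N2^Kt\ln N}+Ct\ln N .
\]
Altogether $\langle D_n^2\rangle\le CN2^Kt\ln N$. This is at most $CN^22^K/t$ when $t^2\le N/\ln N$. \done

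\section*{Appendix C}

We prove the lower bound of Theorem \ref{thm:hidden}. Put $h=\max\{\ln(\eps/\sqrt\eta),\sqrt S\}$. It suffices to show that $S\le(1+o(1))h\log_2h$ when $h\le S/100$. All the estimates below hold for large $S$, uniformly in the rule and the state.

Let $U(r)=\int_0^rF$ and $\tilde U(r)=\int_0^r\tilde F$. Integrating (\ref{hidden}) over $[0,r]^2$ gives
\begin{equation}\label{square}
U(r)\tilde U(r)+(ab+2\eta)r^2=\int_{[0,r]^2}(bq+a\tilde q+2\eta)\rho .
\end{equation}
The mass of $\rho$ outside this square is at most $\eps/r$. For $r=2\eps$ the right side is therefore at least $\eta$. Since $U\tilde U\le ab$, it follows that $ab\ge\eta/2$, and so $ab+2\eta\le5ab$.

Next we bound $a$ and $b$ from above. Let $X$ and $X'$ be the old and new energies of a man who accepts; their law is induced by $a^{-1}p(x_1,x)\rho(c_1)\,dc_1dx$. Multiply (\ref{hidden}) by $-\ln x$ and integrate. The integrals are finite because $F\le1$, and we find
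\[
\EE(-\ln X)\le\EE(-\ln X')+5 .
\]
On the other hand, $p\le1$ gives $\Pr(X'\le rX)\le r\eps/a$ for every $r>0$, whence $\EE\ln(X'/X)\ge\ln(a/\eps)-1$. Thus $a\le e^6\eps$, and likewise $b\le e^6\eps$. The numbers $\alpha=\ln(\eps/a)$ and $\tilde\alpha=\ln(\eps/b)$ therefore satisfy
\[
\alpha,\tilde\alpha\ge-6,\qquad\alpha+\tilde\alpha\le2h+1 .
\]

For $s\ge0$ define
\[
\nu(s)=U(e^{-s})/a,\qquad\tilde\nu(s)=\tilde U(e^{-s})/b,\qquad f(s)=-\ln[\nu(s)\tilde\nu(s)] .
\]
The function $f$ is nondecreasing and $f(0)=0$. Let $s_*=-\ln(2\eps)$, so that $s_*\ge S-h-1$. At this point (\ref{square}) gives $\nu\tilde\nu\ge\eta/(ab)-20\eps^2\ge e^{-3h}$. Hence
\begin{equation}\label{end}
f(s)\le3h\qquad(0\le s\le s_*),
\end{equation}
and $f$ is continuous on this interval.

For $\Delta\ge0$, separate the men according to whether their couple lies in $[0,e^{-s}]^2$. This gives
\[
U(e^{-s-\Delta})\le\int_{[0,e^{-s}]^2}q\rho+\eps e^{-\Delta}.
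\]
The same holds for the women, and (\ref{square}) yields
\begin{equation}\label{rec}
[\nu(s+\Delta)-e^{\alpha-\Delta}]_++[\tilde\nu(s+\Delta)-e^{\tilde\alpha-\Delta}]_+\le e^{-f(s)}+5e^{-2s}.
\end{equation}

We use (\ref{rec}) in two ways. First take $\Delta=7h$ and $4h\le s\le s_*$. By (\ref{end}), $\nu(s+7h)+\tilde\nu(s+7h)\le(1+e^{-h})e^{-f(s)}$. The inequality of the means then gives
\begin{equation}\label{coarse}
f(s+7h)\ge2f(s)+1 .
\end{equation}
In particular, $f(25h)\ge7$.

Second, put $L=h/\ln h$, $\Delta_1=\alpha+L$ and $\Delta_2=\tilde\alpha+L$. Both $\Delta_i$ lie in $[1,3h]$, and their mean $H$ is at most $h+L+1$. Let $s_L$ be the largest $s\le s_*$ with $f(s)\le L$. For $28h\le s\le s_L$, apply (\ref{rec}) at $s-\Delta_1$ and at $s-\Delta_2$. We get $\nu(s)\le3e^{-f(s-\Delta_1)}$ and $\tilde\nu(s)\le3e^{-f(s-\Delta_2)}$, so
\[
f(s)-3\ge[f(s-\Delta_1)-3]+[f(s-\Delta_2)-3].
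\]
Now $f-3\ge1$ on $[25h,28h]$, and $2^{-\Delta_1/H}+2^{-\Delta_2/H}\ge1$. Induction over intervals of length one gives
\[
f(s)-3\ge2^{(s-28h)/H}\qquad(25h\le s\le s_L).
\]
Consequently $s_L\le28h+H\log_2L$.

Between $\max(s_L,4h)$ and $s_*$, the function $f$ is at least $L$ and doubles every $7h$ by (\ref{coarse}), while it stays below $3h$ by (\ref{end}). Therefore
\[
S-h-1\le s_*\le28h+H\log_2L+7h\,[1+\log_2(3h/L)]=(1+o(1))\,h\log_2h ,
\]
as required. \done

\end{document}
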